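\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rk}{\mathcal{R}}
\allowdisplaybreaks

\title{Long-Horizon Analysis of Online Stochastic Gradient Descent for Two-Layer Neural Networks:\\ A Sharp Threshold at $5/7$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Guo and Shi obtained kernel-optimal rates for the last iterate of online stochastic gradient descent (SGD) on two-layer networks, with step sizes of order $t^{-\theta}$ and regularization parameters of order $t^{-(1-\theta)}$. They proposed this algorithm for data streams of unknown length. Their guarantee, however, requires the width $M$ to grow with the number $T$ of samples, so for any given network it eventually expires. We determine when this coupling can be removed. Under the same assumptions, the excess risk tends to zero in probability as $M,T\to\infty$, uniformly over the problem class and whatever the relation between $M$ and $T$, \emph{if and only if $\theta\ge5/7$}. The rate-optimal exponents are at most $2/3$, so all of them fail. For $\theta<5/7$ we construct noiseless problems on which SGD starts from an almost perfect predictor and, after polynomially many steps, has excess risk at least $M$ with probability at least $1-1/M$. For $\theta\ge5/7$ we prove the bound $O(T^{-(1-\theta)}+1/M)$ for every $T$. Finally, for $\theta<3/4$ we give one fixed problem on which the expected excess risk diverges at every width.
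\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of Jacot et al.~\cite{JGH} makes it possible to transfer learning rates from kernel methods to wide neural networks. The transfer is valid for a limited time, and the network must be wider if it is to be trained for longer. This is harmless when the sample size is known. On a data stream, the width is chosen before the first sample arrives, and training may continue indefinitely.

Cao, Guo and Shi~\cite{CGS} studied an algorithm intended for this situation. It is online stochastic gradient descent (SGD) with the schedule of Tarr\`es and Yao~\cite{TY}: the step size is of order $t^{-\theta}$, and the weights are pulled toward their initial values with a strength of order $t^{-(1-\theta)}$, where $\frac12<\theta<1$. For a target of regularity $r\in(\frac12,1]$ and $\theta=\frac{2r}{2r+1}$, they obtain the rate $T^{-2r/(2r+1)}$ for the last iterate when the width satisfies $M\ge T^{3+1/(2r+1)}$. The schedule does not depend on the horizon $T$, but the width does.

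The natural improvement would replace the width condition by an additive error term that vanishes as $M\to\infty$. A fixed network would then learn until it reaches the accuracy its width allows, and would keep that accuracy afterwards. This is plausible because the step sizes are square summable. We show that the improvement is possible exactly when $\theta\ge5/7$, a range containing none of the exponents $\frac{2r}{2r+1}$.

\paragraph{Width requirements under the NTK regime.}
Nitanda and Suzuki~\cite{NS} obtained optimal rates for averaged SGD with exponentially large width. Polynomial width suffices for batch gradient descent by the work of Nguyen and M\"ucke~\cite{NM}, and for deep smooth networks trained by gradient descent or SGD by the work of Zhou et al.~\cite{ZW}. Another approach uses the fact that the loss of a wide shallow network is nearly convex~\cite{RK,LJY}. In all these results the required width grows with the training time. They do not say whether the network keeps its accuracy once that time has passed.

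\paragraph{Long-time behavior of stochastic gradient methods.}
For an objective that is bounded below and has a globally Lipschitz gradient, square summable step sizes make the objective values converge under standard noise conditions~\cite{BT}. A network with two trained layers does not have such a gradient. Patel et al.~\cite{PZT} analyze SGD without this hypothesis and prove that the iterates either approach stationary points or diverge. Ziyin et al.~\cite{ZLSU} give examples in which SGD with a large constant step size converges to a local maximum. Uniform-in-time estimates for two-layer networks have recently been proved in the mean-field scaling~\cite{GB,GNS}. To our knowledge, neither a horizon-free bound nor a counterexample was known for the algorithm of~\cite{CGS}.

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{Failure below $5/7$.} If $\theta<5/7$, a width growing polynomially in $T$ is necessary even to keep the excess risk bounded. The failure occurs with probability close to one, at a prescribed time, and without label noise.
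\item \textbf{Stability from $5/7$ on.} The excess risk is $O(T^{-(1-\theta)}+1/M)$ in probability whenever $M\ge T^{(5-7\theta)/3}$. For $\theta\ge5/7$ this holds at every horizon, so the threshold is exact. Past an initial phase, the proof allows the weights to move far from their initial values.
\item \textbf{Divergence in expectation.} If $\theta<3/4$, there is a single smooth activation and a single distribution for which the expected excess risk tends to infinity at every width.
\end{enumerate}

Section~\ref{sec:pre} describes the model and the algorithm, and Section~\ref{sec:main} contains the results and their discussion. The proofs are in Section~\ref{sec:proof}, with two standard estimates placed in Section~\ref{sec:app}.

\section{Preliminary}\label{sec:pre}

We use the setting of~\cite{CGS}. Let $\X$ be the closed unit ball of $\mathbb R^d$, and let $\rho$ be a probability measure on $\X\times\mathbb R$ with marginal $\rho_\X$ and regression function $g_\rho(x)=\E[y\mid x]$. We write $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_{\rho_\X}$ and $\|\cdot\|$ for the Euclidean norm. For the squared loss, the excess risk of a predictor $g$ is $\|g-g_\rho\|_\rho^2$.

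\subsection{Two-layer Neural Networks}
For an even width $M$ and parameters $\Theta=(a_j,b_j,c_j)_{j\le M}\in\mathbb R^{M(d+2)}$, let
\[
g_\Theta(x)=\frac1{\sqrt M}\sum_{j=1}^M a_j\,\sigma(b_j^\top x+\gamma c_j).
\]
The initialization $\Theta^{(0)}$ is symmetric. For $j\le M/2$ we set $a_j^{(0)}=1$ and $a^{(0)}_{j+M/2}=-1$, and we draw $b_j^{(0)}=b^{(0)}_{j+M/2}$ independently and uniformly from the unit sphere. All $c_j^{(0)}$ are zero. Thus $g_{\Theta^{(0)}}=0$.

\subsection{Online Stochastic Gradient Descent}
Fix $\eta>0$ and $\frac12<\theta<1$, and put
\[
\eta_t=\eta(t+1)^{-\theta},\qquad \lambda_t=\eta^{-1}(t+1)^{-(1-\theta)},\qquad\text{so that}\quad\eta_t\lambda_t=\frac1{t+1}.
\]
Starting from $\Theta^{(1)}=\Theta^{(0)}$, the algorithm processes independent samples $(x_t,y_t)\sim\rho$ by
\begin{equation}\label{eq:sgd}
\Theta^{(t+1)}=\Theta^{(t)}-\eta_t\bigl(g_{\Theta^{(t)}}(x_t)-y_t\bigr)\nabla_\Theta g_{\Theta^{(t)}}(x_t)-\frac{\Theta^{(t)}-\Theta^{(0)}}{t+1}.
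\end{equation}
We call the two increments in \eqref{eq:sgd} the \emph{gradient move} and the \emph{decay move}. Multiplying by $t+1$ and summing gives
\begin{equation}\label{eq:unroll}
\Theta^{(t+1)}=\Theta^{(0)}+\sum_{s=1}^t\frac{s+1}{t+1}\,(\text{gradient move at step }s).
\end{equation}

\subsection{Neural Tangent Kernel}
With $b$ uniform on the unit sphere, the limiting NTK and its integral operator are
\begin{gather*}
k_\infty(x,x')=\E_b\bigl[\sigma(b^\top x)\sigma(b^\top x')+(x^\top x'+\gamma^2)\sigma'(b^\top x)\sigma'(b^\top x')\bigr],\\
L_\infty\phi=\int_\X k_\infty(\cdot,x)\phi(x)\,d\rho_\X(x).
\end{gather*}
The reproducing kernel Hilbert space of $k_\infty$ is denoted by $\mathcal H_\infty$.

\section{Main Results and Discussion}\label{sec:main}

The following assumptions are those of~\cite{CGS}.

\begin{assumption}\label{as:1}
The activation is $C^2$, with $\|\sigma'\|_\infty\le C_\sigma$, $\|\sigma''\|_\infty\le C_\sigma$ and $|\sigma(z)|\le1+|z|$.
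\end{assumption}

\begin{assumption}\label{as:2}
The support of $\rho_\X$ is $\X$, $|y|\le1$ almost surely, and $\gamma\in[0,1]$.
\end{assumption}

\begin{assumption}[Source condition]\label{as:3}
For some $\frac12<r\le1$, we have $g_\rho=L_\infty^r\phi$ with $\|\phi\|_\rho\le Q$.
\end{assumption}

Theorem~1 of~\cite{CGS} states that, for sufficiently small $\eta$ and with probability at least $1-\delta$ over the initialization, the excess risk of $g_{\Theta^{(T+1)}}$, averaged over the samples, is
\begin{equation}\label{eq:cgs}
O\Bigl(\bigl(T^{-2r(1-\theta)}+T^{-\theta}\bigr)\log\tfrac2\delta\Bigr)
\quad\text{if}\quad M\ge\max\bigl\{T^{6-5\theta},\,T^{4-2\theta},\,T^{2+2(r+1)(1-\theta)}\bigr\}.
\end{equation}
The implied constant is uniform over all problems with given $C_\sigma$, $r$ and $Q$. Our first result shows that for $\theta<5/7$ every uniform guarantee needs a polynomial width condition. Below, $\Prob$ refers to both the initialization and the samples.

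\begin{theorem}\label{th:fail}
Let $\frac12<\theta<\frac57$, $\eta>0$, $d=3$ and $\gamma=0$. There is $M_*=M_*(\theta,\eta)$ such that the following holds whenever
\[
M_*\le M\le T^{(5-7\theta)/400}.
\]
There are a $C^\infty$ activation and a distribution with noiseless labels $y=g_\rho(x)$ that satisfy Assumptions~\ref{as:1}--\ref{as:3} with $C_\sigma=Q=1$ and every $r\in(\frac12,1]$, and for which
\[
\|g_{\Theta^{(0)}}-g_\rho\|_\rho^2\le\frac1M
\qquad\text{and}\qquad
\Prob\Bigl(\|g_{\Theta^{(T+1)}}-g_\rho\|_\rho^2\ge M\Bigr)\ge1-\frac1M .
\]
\end{theorem}

The second result shows that the number $5/7$ cannot be increased.

\begin{theorem}\label{th:stable}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $\frac12<\theta<1$, $\eta>0$ and $0<\delta<1$. There is a constant $\widetilde C$, depending only on $\theta,\eta,C_\sigma,r,Q$ and $\delta$, such that for all $T\ge1$ and
\[
M\ge\max\bigl\{\widetilde C,\ T^{(5-7\theta)/3}\bigr\}
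\]
we have, with probability at least $1-\delta$,
\[
\|g_{\Theta^{(T+1)}}-g_\rho\|_\rho^2\le\widetilde C\Bigl(T^{-(1-\theta)}+\frac1M\Bigr).
\]
In particular, for $\theta\ge\frac57$ the condition on $M$ does not involve $T$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\eta>0$, $\frac12<\theta<1$, $\frac12<r\le1$ and $C_\sigma,Q\ge1$. Let $\mathcal P$ be the class of problems $(d,\gamma,\sigma,\rho)$ satisfying Assumptions~\ref{as:1}--\ref{as:3}. Then
\[
\lim_{\min\{M,T\}\to\infty}\ \sup_{\mathcal P}\ \Prob\Bigl(\|g_{\Theta^{(T+1)}}-g_\rho\|_\rho^2>\varepsilon\Bigr)=0\qquad\text{for all }\varepsilon>0
\]
if and only if $\theta\ge\frac57$. For $\theta<\frac57$, and in particular for $\theta=\frac{2r}{2r+1}$, the limit superior equals $1$ for every $\varepsilon$.
\end{corollary}

\begin{remark}
Let $\theta\ge5/7$ and let $\eta$ be as in \eqref{eq:cgs}. Apply \eqref{eq:cgs} when $T\le M^{1/4}$ and Theorem~\ref{th:stable} otherwise. This gives the bound $O(T^{-2r(1-\theta)}+M^{-(1-\theta)/4})$ in probability for all $T$, which is the improvement described in the introduction. At $\theta=5/7$ its first term is $T^{-4r/7}$, which is slower than $T^{-2r/(2r+1)}$.
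\end{remark}

The problem in Theorem~\ref{th:fail} depends on $M$ and $T$. For the expected risk, which is the criterion in \eqref{eq:cgs}, one problem serves for all widths.

\begin{theorem}\label{th:mean}
Let $d=1$ and $\gamma=0$. Let $x$ be uniform on $[-1,1]$ and let $y$ be an independent uniform sign, so that $g_\rho=0$. There is a $C^\infty$ activation satisfying Assumption~\ref{as:1} with the following property. For every $\frac12<\theta<\frac34$, every $\eta>0$ and every even $M$, there is $c>0$ such that, for all large $T$ and every value of $\Theta^{(0)}$,
\[
\E\bigl[\|g_{\Theta^{(T+1)}}-g_\rho\|_\rho^2\,\big|\,\Theta^{(0)}\bigr]\ge\exp(c\,2^T).
\]
\end{theorem}

Hence for $5/7\le\theta<3/4$ the bound of Theorem~\ref{th:stable} cannot be made to hold in expectation.

Here is a heuristic account of the number $5/7$, ignoring powers of $M$. The regularization allows weights of size $\lambda_t^{-1/2}$. At this size the risk can have negative curvature of order $\lambda_t^{-1/2}$, and the stochastic gradient can have variance of order $\lambda_t^{-1}$. Sampling noise can then raise the objective by about $\eta_t^2\lambda_t^{-3/2}\asymp t^{(3-7\theta)/2}$ per step, while the decrease of $\lambda_t$ lowers it by about $1/t$. The two effects balance at $\theta=5/7$.

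Our results relate to earlier work as follows.
\begin{itemize}
\item For $r=1$ and $\theta=2/3$, the bound \eqref{eq:cgs} covers a network of width $M$ for $M^{3/10}$ steps. Theorem~\ref{th:stable} covers it for $M^9$ steps, although its first term does not exploit regularity beyond $r=\frac12$. For every $\theta$, it allows widths polynomially smaller than the sum of the step sizes, whereas~\cite{NM} requires at least the $2r$-th power of that sum.
\item The example in Theorem~\ref{th:fail} is a ratchet. Rare samples kick a neuron up a fine staircase in the activation, and the frequent samples cannot bring it down because their gradient vanishes on each tread. Transport of this kind is familiar from Brownian motors~\cite{Re}. Here SGD itself, from the standard initialization, produces the large weights that make the kicks strong enough.
\item The proof of Theorem~\ref{th:stable} uses the Moreau envelope as a potential, following Davis and Drusvyatskiy~\cite{DD}, together with near convexity as in~\cite{RK,LJY}. We sharpen the envelope toward the final time, in the spirit of the last-iterate arguments of~\cite{SZ,ZG}.
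\item In Theorem~\ref{th:mean}, doubly exponential growth outweighs an exponentially small probability. This principle is due to Hutzenthaler, Jentzen and Kloeden~\cite{HJK}. The additional task is to reach the unstable region with bounded data, although that region recedes as the step size decreases.
\end{itemize}

Several questions remain open. The constants $3$ and $400$ are not optimized, so below the threshold we determine the critical exponent of the width only up to a constant factor. Our activations are built for the purpose, and we do not claim that standard activations fail. We also do not know whether Theorem~\ref{th:stable} holds in expectation when $\theta\ge3/4$.

\section{Proof of Main Results}\label{sec:proof}

Subsections~\ref{ss:con}--\ref{ss:fast} assume the hypotheses of Theorem~\ref{th:fail}. In them, $M$ is large, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\theta$ and $\eta$, and $o(\cdot)$ refers to $M\to\infty$, uniformly in $T$.

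\subsection{Construction of the Example}\label{ss:con}

Put $\tau=T^{1-\theta}$. Since $3(1-\theta)\ge5-7\theta$, we have
\begin{equation}\label{eq:tau}
\tau\ge M^{133},\qquad T^{(5-7\theta)/2}\ge M^{200},\qquad \sum_{t\le T}\eta_t\asymp T\eta_T\asymp\tau,\qquad \eta_T\tau\lesssim1 .
\end{equation}
Define
\begin{gather*}
w=M^{-2},\qquad f_0=\tau^{-1/2}M^{-1},\qquad \alpha_1=\tau^{-1}M^{-5},\qquad\alpha_2=\tau^{-1}M^{18},\qquad \ell=\tau^{-1}M^{28},\\
p=\tau^{-2}M^{36},\qquad n=\lfloor TM^{-19}\rfloor,\qquad T_0=T+1-4n .
\end{gather*}
The steps $t<T_0$ form the \emph{slow phase}. The steps $T_0\le t\le T$ form the \emph{fast phase}, which we divide into four consecutive blocks of $n$ steps.

\paragraph{The activation.}
Fix three $C^\infty$ functions that are bounded by $\frac14$ together with their first two derivatives, and have the following properties.
\begin{itemize}
\item $\varphi_1$ is supported in $[0,1]$ and is not identically zero.
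\item $\varphi_2\ge0$ has period $1$, vanishes on $[0,\frac12]$, and is not identically zero.
\item $\varphi_3\ge0$ vanishes on $(-\infty,2]$ and is nonincreasing on $[3,\infty)$. It has constant negative slope on $[3,7]$ and is a positive constant on $[8,\infty)$.
\end{itemize}
For a large number $B$, chosen below, let
\[
\sigma(z)=w^2\varphi_1\Bigl(\frac{z+1}w\Bigr)+f(z)+B\varphi_3\Bigl(-\frac zB\Bigr),
\]
where $f$ is a smooth function with $f(0)=f_0$ and
\[
f'(z)=\begin{cases}
\alpha_1,& z\le B,\\
\alpha_2,& B+1\le z\le4B-1,\\
0,& 4B\le z\le5B,\\
\ell\,\varphi_2\bigl((z-5B)/\ell\bigr),& z\ge5B.
\end{cases}
\]
On the two remaining unit intervals we take $f'$ monotone with $|f''|\le\frac14$. Then $\|\sigma'\|_\infty$, $\|\sigma''\|_\infty$ and $|\sigma(0)|$ are at most $1$, so Assumption~\ref{as:1} holds with $C_\sigma=1$. The restriction of $\sigma$ to $[-1,1]$, and hence $k_\infty$, does not depend on $B$.

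\paragraph{The distribution.}
Let $x_+=(1,0,0)$, $x_-=-x_+$ and $p_+=1-p-T^{-2}$. Set
\[
\rho_\X=p_+\delta_{x_+}+p\,\delta_{x_-}+T^{-2}\,\mathrm{Unif}(\X),\qquad y=g_\rho(x)=p_+k_\infty(x,x_+).
\]
Thus $g_\rho=L_\infty\mathbf 1_{\{x_+\}}$. We have $|k_\infty|\le1$, and therefore $\|L_\infty\|\le1$. So Assumptions~\ref{as:2} and~\ref{as:3} hold with $Q=1$ and every $r\le1$. In dimension three $b^\top x_+$ is uniform on $[-1,1]$, which gives
\[
y_+:=g_\rho(x_+)=\frac{p_+}2\int_{-1}^1\bigl(\sigma(z)^2+\sigma'(z)^2\bigr)\,dz\asymp w^3=M^{-6}.
\]
In particular $\|g_\rho\|_\rho^2\le y_+^2+p+T^{-2}\le1/M$. The narrow bump $\varphi_1$ is there to make the source condition hold. With high probability no neuron will ever see it at the input $x_+$.

\paragraph{The reference trajectory.}
Let $\bar a_1=\bar z_1=0$ and
\begin{equation}\label{eq:ref}
\begin{gathered}
\bar e_t=y_+-\sqrt Mf_0\bar a_t,\\
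\bar a_{t+1}=\frac{t}{t+1}\bar a_t+\frac{\eta_t}{\sqrt M}\bar e_tf_0,\qquad
\bar z_{t+1}=\frac{t}{t+1}\bar z_t+\frac{\eta_t}{\sqrt M}\bar e_t\bar a_t\alpha_1 .
\end{gathered}
\end{equation}
These sequences are deterministic and do not involve $B$. We complete the construction by setting
\[
A=\bar a_{T_0},\qquad B=(1+M^{-20})\,\bar z_{T_0}.
\]

\begin{lemma}\label{lem:ref}
Let $P_t=(t+1)\eta_tM^{-1/2}\bar e_t\bar a_t\alpha_1$. There is $c_0=c_0(\theta)>0$ such that, for $t\le T_0$,
\[
\bar e_t=(1+O(M^{-2}))y_+,\qquad 0\le\bar a_t\le(1+o(1))A,\qquad P_t\ge(1+c_0)\bar z_t,\qquad 0\le\bar z_t\le\bar z_{T_0}.
\]
Moreover $A\asymp\tau^{1/2}M^{-15/2}$ and $B\asymp\tau^{1/2}M^{-19}$.
\end{lemma}

\begin{proof}
If $0\le\bar e_s\le y_+$ for all $s<t$, then $0\le\sqrt Mf_0\bar a_t\lesssim\tau f_0^2y_+=M^{-2}y_+$. The first claim follows by induction. Consequently
\[
\bar a_t=(1+O(M^{-2}))M^{-1/2}f_0y_+m_t,\qquad m_t=\frac\eta t\sum_{i=2}^ti^{1-\theta}.
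\]
The sequence $m_t$ is increasing, and $m_t\asymp t^{1-\theta}$ for $t\ge2$. Together with $\bar z_t=t^{-1}\sum_{s<t}P_s$, this gives the second claim and
\[
A\asymp M^{-1/2}f_0y_+\tau,\qquad B\asymp M^{-1/2}y_+A\alpha_1\tau,
\]
which are the stated orders. For $s<t$ we have $P_s\le(1+o(1))\bigl(\frac{s+1}{t+1}\bigr)^{1-\theta}P_t$. By concavity, $t^{-1}\sum_{i\le t}i^{1-\theta}\le(\frac{t+1}2)^{1-\theta}$. Hence $\bar z_t\le(1+o(1))2^{-(1-\theta)}P_t$, which is the third claim. The fourth follows from $\bar z_{t+1}-\bar z_t=(P_t-\bar z_t)/(t+1)\ge0$.
\end{proof}

\paragraph{The good event.}
Write $z_j=b_j^\top x_+$. Call step $t$ \emph{frequent} if $x_t=x_+$ and \emph{rare} if $x_t=x_-$. The gradient move of $(a_j,z_j)$ equals
\begin{equation}\label{eq:moves}
\begin{aligned}
&\eta_tM^{-1/2}e_t\,\bigl(\sigma(z_j),\,a_j\sigma'(z_j)\bigr)&&\text{at a frequent step,}\\
&\eta_tM^{-1/2}R_t\,\bigl(-\sigma(-z_j),\,a_j\sigma'(-z_j)\bigr)&&\text{at a rare step,}
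\end{aligned}
\end{equation}
where $e_t=y_+-g_{\Theta^{(t)}}(x_+)$ and $R_t=g_{\Theta^{(t)}}(x_-)-g_\rho(x_-)$. Let $\Omega$ be the event that
\begin{enumerate}
\item[(i)] $z_j^{(0)}\ge-1+2w$ for all $j$;
\item[(ii)] every step $t\le T$ is frequent or rare;
\item[(iii)] the sum of $\eta_t$ over the rare steps $t\le T$ is at most $M^2p\sum_{t\le T}\eta_t=O(M^{38}/\tau)$;
\item[(iv)] each of the four blocks contains between $pn/2$ and $2pn$ rare steps.
\end{enumerate}
By union bounds and the inequalities of Markov and Chebyshev, these fail with probabilities at most $1/(2M)$, $1/T$, $M^{-2}$ and $16/(pn)$. Since $pn\asymp M^{17}T^{2\theta-1}$, we obtain $\Prob(\Omega)\ge1-1/M$. On $\Omega$ the remaining analysis is deterministic.

\subsection{Estimation of the Slow Phase}

During the slow phase all neurons follow the reference trajectory.

\begin{proposition}\label{pr:slow}
On $\Omega$, for all $j\le M$ and $t\le T_0$,
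\[
|a_j^{(t)}-\bar a_t|\le M^{-22}A,\qquad|z_j^{(t)}-\bar z_t|\le M^{-21}B,\qquad z_j^{(t)}\ge-1+w .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:tau}, $A\gtrsim M^{59}$ and $B\gtrsim M^{47}$, so the claims hold for $t=1$. Assume they hold at all times $s\le t$, where $t<T_0$. At these times $|a_j|\le2A$ and $-1+w\le z_j\le B$. Since $\alpha_1B\asymp M^{-23}f_0$, it follows that
\[
\sigma(z_j)=(1+O(M^{-23}))f_0,\qquad\sigma'(z_j)=\alpha_1 .
\]

\emph{Frequent steps.} We have $g_{\Theta^{(s)}}(x_+)=\sqrt Mf_0\bigl(\bar a_s+O(M^{-22}A)\bigr)$ and $\sqrt Mf_0A\asymp M^{-2}y_+$. Hence $e_s=\bar e_s+O(M^{-24}y_+)>0$. The gradient moves of $a_j$ and $z_j$ therefore differ from those in \eqref{eq:ref} by $O(\eta_sM^{-23}A/\tau)$ and $O(\eta_sM^{-22}B/\tau)$ respectively.

\emph{Rare steps.} Here $|\sigma(-z_j)|\le1$, $|\sigma'(-z_j)|\le w$ and $|R_s|\lesssim\sqrt MA$. So the gradient moves of $a_j$ and $z_j$ are $O(\eta_sA)$ and $O(\eta_sA^2)$, and the same is true of the moves in \eqref{eq:ref}. By (iii), their totals are $O(M^{38}A/\tau)=o(1)$ and $O(M^{38}A^2/\tau)=O(M^{23})$.

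Formula \eqref{eq:unroll} and its analogue for \eqref{eq:ref} now give
\[
|a_j^{(t+1)}-\bar a_{t+1}|\le2+O(M^{-23}A),\qquad|z_j^{(t+1)}-\bar z_{t+1}|\le O(M^{23})+O(M^{-22}B).
\]
This proves the first two claims at time $t+1$.

For the third claim, note that frequent gradient moves of $a_j$ are positive and rare ones total $o(1)$. By \eqref{eq:unroll},
\[
-2\le a_j^{(s)}\le2+O(\tau^{-1/2}s^{1-\theta}),\qquad\text{and so}\qquad\eta_s\bigl(a_j^{(s)}\bigr)^2\lesssim1 .
\]
We now list the moves that can increase the deficit $(-1+2w-z_j)_+$.
\begin{itemize}
\item Decay moves do not increase it, by (i).
\item Since $a_j\ge-2$, the negative frequent moves of $z_j$ total $O(\tau\alpha_1)=o(w)$.
\item At a rare step with $z_j\le\frac12$ we have $\sigma'(-z_j)=\alpha_1$. These moves total $O(M^{23}\alpha_1)=o(w)$.
\item At a rare step with $z_j>\frac12$, the gradient move is $O(\eta_s(1+\max_ia_i^2)w)=O(w)$. The decay move alone leaves $z_j$ above $-\frac14$, so the deficit remains zero.
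\end{itemize}
The deficit is initially zero, so it is $o(w)$ at time $t+1$.
\end{proof}

\subsection{Estimation of the Fast Phase}\label{ss:fast}

At time $T_0$, Proposition~\ref{pr:slow} gives $a_j=(1+O(M^{-22}))A$ and $(1-2M^{-20})B\le z_j\le B$ for all $j$. Put $\Delta=\eta_TA^2B$, which will be the scale of a rare move of $z_j$. By Lemma~\ref{lem:ref} and \eqref{eq:tau},
\begin{equation}\label{eq:kick}
\Delta=o(B),\qquad pn\Delta\asymp M^2B,\qquad\frac{\Delta}{M\ell}\asymp T^{(5-7\theta)/2}M^{-63}\ge M^{137}.
\end{equation}
The last relation is where $\theta<5/7$ is needed. It ensures that a rare move is longer than one stair.

Let $\mathcal T=\bigcup_{k\ge0}[5B+k\ell,\,5B+(k+\frac12)\ell]$ be the set of treads. Define $\psi(z)=z$ for $z\le5B$ and $\psi(z)=5B+|\mathcal T\cap[5B,z]|$ for $z>5B$. The function $\psi$ is nondecreasing and $1$-Lipschitz, and
\begin{align}
\psi(z+v)-\psi(z)&\ge v/4&&\text{if }v\ge\ell,\label{eq:psi1}\\
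\psi(z+\chi f'(z))&=\psi(z)&&\text{if }z\ge4B\text{ and }|\chi|\le1.\label{eq:psi2}
\end{align}
For \eqref{eq:psi2}, note that $z\mapsto z+\chi f'(z)$ is increasing and fixes every point of $[4B,5B]\cup\mathcal T$. It thus maps each gap between consecutive treads into itself, and $\psi$ is constant on each gap.

\begin{lemma}\label{lem:fast}
On $\Omega$, for all $j\le M$ and $T_0\le t\le T+1$, we have $a_j^{(t)}=(1+O(M^{-1}))A$ and $B/2\le z_j^{(t)}\le9B$. During the fast phase the moves of $z_j$ satisfy the following.
\begin{enumerate}
\item[(a)] The decay moves are negative and total $o(B)$.
\item[(b)] A frequent gradient move equals $\chi f'(z_j)$, where $\chi=\eta_tM^{-1/2}e_ta_j=o(1)$.
\item[(c)] A rare gradient move is $O(\Delta)$. Those made when $z_j\notin(2B,8B)$ total $o(1)$ in absolute value.
\item[(d)] A rare gradient move is positive if $z_j\ge3B$, and is $\gtrsim\Delta/M$ if $3B\le z_j\le7B$.
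\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $A/2\le a_j\le2A$ and $B/2\le z_j\le9B$ for all $j$, at all times from $T_0$ to $t$. At these times
\begin{gather*}
0<\sigma(z_j)=f(z_j)\lesssim\ell B,\qquad0<\sigma(-z_j)=f(-z_j)+B\varphi_3(z_j/B)\lesssim B,\\
\sigma'(-z_j)=\alpha_1-\varphi_3'(z_j/B).
\end{gather*}
Hence $|e_t|\lesssim\sqrt MA\ell B\asymp M^2$ and $|R_t|\lesssim\sqrt MAB$.

We first verify (a)--(d) up to step $t$. Claim (a) follows from $n/T\le M^{-19}$, and (b) from $|\chi|\lesssim\eta_TM^{3/2}A=o(1)$. Claim (c) follows from \eqref{eq:moves}, since $\varphi_3'=0$ outside $(2,8)$ and $pn\Delta\alpha_1\asymp M^2B\alpha_1=o(1)$. If $z_j\ge3B$, then neuron $j$ contributes $\gtrsim M^{-1/2}AB$ to $g_{\Theta^{(t)}}(x_-)$, and all other neurons contribute positively. As $|g_\rho|\le1$, we get $R_t\gtrsim M^{-1/2}AB$, and (d) follows.

The frequent, rare and decay moves of $a_j$ total at most a constant times
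\[
n\eta_TM^{3/2}\ell B\asymp M^{-1}A,\qquad pn\eta_TAB^2\asymp M^{-21}A,\qquad M^{-19}A,
\]
respectively. This proves the bound on $a_j^{(t+1)}$.

Each single step changes $z_j$ by $o(B)$. The frequent moves made when $z_j\le B$ total at most a constant times $n\eta_TM^{3/2}A\alpha_1\asymp M^{-11}B$. With (a) and (c), this gives $z_j^{(t+1)}\ge B-o(B)$. While $z_j\ge8B$, the value $\psi(z_j)$ increases by at most $o(1)$ in total, by (a)--(c) and \eqref{eq:psi2}. Hence $\psi(z_j^{(t+1)})\le\psi(8B)+o(B)$, and \eqref{eq:psi1} gives $z_j^{(t+1)}\le9B$. The induction is complete.
\end{proof}

\begin{proposition}\label{pr:climb}
On $\Omega$, some neuron satisfies $z_j^{(T+1)}\ge6B$.
\end{proposition}

\begin{proof}
We first show that some neuron reaches $5B$ by the end of the third block. Suppose not. Then during the first three blocks $f(z_i)\le f_0+4\alpha_2B\lesssim f_0$ for all $i$, so $e_t=(1+O(M^{-2}))y_+$. Fix any neuron $j$. Its frequent gradient moves are
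\[
(1+o(1))\,\frac{P_{T_0}}T\cdot\frac{f'(z_j)}{\alpha_1}\ge0,
\]
and $P_{T_0}\ge(1+c_0/2)B$ by Lemma~\ref{lem:ref}. Its decay moves are $-(1+o(1))z_j/T$. Therefore a complete frequent step increases $z_j$ by
\[
\gtrsim B/T\quad\text{if }z_j\le4B-1,\qquad\qquad\gtrsim M^{23}B/T\quad\text{if }B+1\le z_j\le4B-1 .
\]
The complete rare steps made when $z_j\le2B$ total $o(1)+O(pnB/T)=o(1)$. Each block has at least $n/2$ frequent steps.

\emph{First block.} The neuron starts within $2M^{-20}B$ of $B$, and $nB/T\asymp M^{-19}B$. So it reaches $B+2$. It then stays above $B+1$, because each step has size $o(B)$ and the total loss while $z_j\le2B$ is $o(1)$.

\emph{Second block.} If the neuron stayed below $4B-1$, the frequent steps would add $\gtrsim M^4B$, while by \eqref{eq:kick} the rare steps would remove only $O(M^2B)$. So it reaches $4B-1$.

\emph{Third block.} All gradient moves are nonnegative while $z_j\ge3B$. By Lemma~\ref{lem:fast}(a), the neuron therefore stays above $3B$ once it has reached $4B-1$. By Lemma~\ref{lem:fast}(d), the rare steps of the third block add $\gtrsim pn\Delta/M\asymp MB$. This contradicts $z_j<5B$.

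Now let $j$ be a neuron that reaches $5B$ by the end of the third block, and follow it from that time on. The residual $e_t$ may now be large and negative. Nevertheless, while $z_j\ge4B$, frequent gradient moves leave $\psi(z_j)$ unchanged by \eqref{eq:psi2}, and rare gradient moves do not decrease it. The decay moves decrease it by $o(B)$ in total. Hence $z_j\ge4B$ until time $T+1$.

\emph{Fourth block.} Suppose $z_j\le7B$ throughout this block. By Lemma~\ref{lem:fast}(d) and \eqref{eq:kick}, every rare move exceeds $\ell$. So by \eqref{eq:psi1} the rare moves increase $\psi(z_j)$ by $\gtrsim pn\Delta/M\asymp MB$, which is impossible. Thus $z_j$ exceeds $7B$ at some time. It follows that $\psi(z_j^{(T+1)})\ge\psi(7B)-o(B)>\psi(6B)$.
\end{proof}

\subsection{Estimation of the Moreau Envelope}

We turn to Theorem~\ref{th:stable}. In this subsection $C$ and $c$ denote positive constants depending only on $\theta,\eta,C_\sigma,r$ and $Q$. Write $u=\Theta-\Theta^{(0)}$, $g_u=g_\Theta$, $u_t=\Theta^{(t)}-\Theta^{(0)}$, and
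\[
\Rk(u)=\tfrac12\|g_u-g_\rho\|_\rho^2,\qquad F_t(u)=\Rk(u)+\tfrac12\lambda_t\|u\|^2 .
\]
The algorithm reads $u_{t+1}=u_t-\eta_tG_t$ with $\E_tG_t=\nabla F_t(u_t)$, where $\E_t$ is the expectation over $(x_t,y_t)$.

\begin{lemma}\label{lem:convex}
For all $u$ and $v$, with $D=\|u-v\|$ and $H=C(1+\|u\|)/\sqrt M$,
\begin{equation}\label{eq:convex}
\langle\nabla F_t(u),u-v\rangle\ge F_t(u)-F_t(v)+\tfrac12\lambda_tD^2-\Bigl(H\sqrt{2\Rk(v)}+\tfrac12H^2D^2\Bigr)D^2 .
\end{equation}
Moreover
\begin{equation}\label{eq:noise}
\E_t\|G_t\|^2\le S_t\bigl(1+F_t(u_t)\bigr),\qquad\text{where }S_t=C\bigl(1+\|u_t\|^2/M\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta=g_v-g_u-\langle\nabla g_u,v-u\rangle$. By Lemma~\ref{lem:der}, $\|\zeta\|_\infty\le HD^2$. We have
\begin{align*}
\langle\nabla\Rk(u),u-v\rangle&=\langle g_u-g_\rho,\,g_u-g_v+\zeta\rangle_\rho\\
&=\Rk(u)-\Rk(v)+\tfrac12\|g_u-g_v+\zeta\|_\rho^2-\tfrac12\|\zeta\|_\rho^2+\langle g_v-g_\rho,\zeta\rangle_\rho .
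\end{align*}
Adding $\lambda_t\langle u,u-v\rangle=\frac12\lambda_t(\|u\|^2-\|v\|^2+D^2)$ gives \eqref{eq:convex}. For \eqref{eq:noise}, combine Lemma~\ref{lem:der} with $\E(g_u(x)-y)^2\le1+2\Rk(u)$ and $\lambda_t^2\|u\|^2\le2F_t(u)/\eta$.
\end{proof}

We will choose constants $K_0,K_1,K_2,K_3,N\ge1$ in this order, each large in terms of $\delta$ and the preceding ones. By Lemma~\ref{lem:comp}, with probability at least $1-\delta/3$ over the initialization there is $u^*$ with
\begin{equation}\label{eq:comp}
\|u^*\|\le K_0,\qquad\Rk(u^*)\le K_0/M .
\end{equation}
Fix such an initialization, and assume $M,T\ge N$ and $M\ge T^{(5-7\theta)/3}$. Let $t_1$ be the largest $t\le T/2$ with $\lambda_t\ge K_3/M$, and put $\Lambda=\lambda_{t_1}$. Then
\[
\text{(I)}\quad t_1=\lfloor T/2\rfloor\qquad\text{or}\qquad\text{(II)}\quad\Lambda\le2K_3/M .
\]
In both cases
\begin{equation}\label{eq:Lambda}
K_3/M\le\Lambda\le CT^{-(1-\theta)}+2K_3/M,
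\end{equation}
so $\Lambda$ can be made as small as needed by the choice of $N$. Up to time $t_1$ the iterates stay bounded.

\begin{proposition}\label{pr:lazy}
With probability at least $1-\delta/3$ over the samples, $\|u_{t_1}-u^*\|\le K_1$.
\end{proposition}

\begin{proof}
Let $W(u)=(\|u-u^*\|-K_0-1)_+^2$. This is the squared distance to a ball, so $\nabla W$ is $2$-Lipschitz and is a nonnegative multiple of $u-u^*$.

Let $t\le t_1$ and $K_0+1\le\|u-u^*\|\le K_1$. By \eqref{eq:convex} with $v=u^*$ and \eqref{eq:comp},
\[
\langle\nabla F_t(u),u-u^*\rangle\ge\tfrac12\lambda_t\bigl((K_0+1)^2-K_0^2\bigr)-K'/M,
\]
where $K'$ depends only on $C,K_0,K_1$. This is nonnegative if $K_3\ge2K'$.

If $\|u_t-u^*\|\le K_1$, then $\|u_t\|^2\le M$. Lemma~\ref{lem:der} gives $|g_{u_t}|\le C\|u_t\|$, and \eqref{eq:noise} gives $\E_t\|G_t\|^2\le CK_0^2(1+W(u_t))$. Hence, for $t\le t_1$ and until $\|u_t-u^*\|$ first exceeds $K_1$,
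\[
\E_t\bigl[1+W(u_{t+1})\bigr]\le(1+CK_0^2\eta_t^2)\bigl(1+W(u_t)\bigr).
\]
We have $W(u_1)=0$ and $\sum_t\eta_t^2\le C$. By Markov's inequality for the stopped process, the probability of an exit by time $t_1$ is at most $e^{CK_0^2}/(K_1-K_0-1)^2$. This is at most $\delta/3$ for large $K_1$.
\end{proof}

After time $t_1$ we use the potential
\[
\Phi_t=\min_v\Bigl\{F_t(v)+\frac{\mu_t}2\|u_t-v\|^2\Bigr\},\qquad t_1\le t\le T+1,
\]
where
\[
\mu_t=\max\{\bar\mu_t,\hat\mu_t\},\qquad\bar\mu_t=4\Lambda^{3/2}\lambda_t^{-1/2},\qquad\hat\mu_t=4\Bigl(\sum_{s=t}^{T+1}\eta_s\Bigr)^{-1}.
\]
The term $\bar\mu_t$ dominates the negative curvature of the risk, and $\hat\mu_t$ makes $\Phi_{T+1}$ control the last iterate. Note that $\bar\mu_t\ge4\lambda_t$. From $t$ to $t+1$, the quantity $1/\hat\mu_t$ decreases by $\eta_t/4$, and $1/\bar\mu_t$ decreases by at most $1/((t+1)\bar\mu_t)\le\eta_t/4$. Therefore $1/\mu_t-1/\mu_{t+1}\le\eta_t/4$, that is,
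\begin{equation}\label{eq:mu}
\mu_{t+1}\bigl(1-\eta_t\mu_t/4\bigr)\le\mu_t .
\end{equation}

\begin{proposition}\label{pr:env}
Let $t_1\le t\le T$. If $\Phi_t\le K_2\Lambda$, then $\E_t\Phi_{t+1}\le\Phi_t+Cq_t$, where
\[
q_t=\eta_t^2\bigl(\bar\mu_{t+1}+\hat\mu_{t+1}\Lambda/\lambda_t\bigr).
\]
Moreover $\sum_{t=t_1}^Tq_t\le C\Lambda$.
\end{proposition}

\begin{proof}
Put $\varepsilon=K_2\Lambda\le1$. Let $v$ attain the minimum in $\Phi_t$, and set $D=\|u_t-v\|$ and $\Gamma=F_t(u_t)-F_t(v)$. Minimality gives $\Gamma\ge\mu_tD^2/2$. From $\Phi_t\le\varepsilon$ and $\lambda_t\le\Lambda\le\varepsilon$ we get
\begin{equation}\label{eq:local}
\Rk(v)\le\varepsilon,\qquad D^2\le2\varepsilon/\mu_t,\qquad1+\|v\|^2+\|u_t\|^2\le C\varepsilon/\lambda_t .
\end{equation}
Since $K_2\le M$, it follows that $S_t\le C\Lambda/\lambda_t$. As $\eta_t/\lambda_t\le\eta^2$, we have $\eta_tS_t\le C\Lambda\le\frac12$.

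Apply \eqref{eq:convex} with $u=u_t$. By \eqref{eq:Lambda} and \eqref{eq:local}, for large $K_3$,
\[
H^2\varepsilon\le\frac{C\varepsilon^2}{\lambda_tM}\le\frac{CK_2^2}{K_3}\,\frac{\Lambda^3}{\lambda_t}\le\frac{\mu_t^2}{200}.
\]
Thus $H\sqrt{2\Rk(v)}+\frac12H^2D^2\le\mu_t/8$, and $\langle\nabla F_t(u_t),u_t-v\rangle\ge\Gamma-\mu_tD^2/8\ge\frac34\Gamma$. Using \eqref{eq:noise} and $F_t(u_t)\le1+\Gamma$, we obtain
\[
\E_t\|u_{t+1}-v\|^2\le D^2-\tfrac32\eta_t\Gamma+\eta_t^2S_t(2+\Gamma)\le\bigl(1-\tfrac12\eta_t\mu_t\bigr)D^2+2\eta_t^2S_t .
\]
Taking the same $v$ in the definition of $\Phi_{t+1}$ and using \eqref{eq:mu} gives
\[
\E_t\Phi_{t+1}\le\Phi_t-\tfrac12(\lambda_t-\lambda_{t+1})\|v\|^2-\tfrac18\eta_t\mu_t\mu_{t+1}D^2+\mu_{t+1}\eta_t^2S_t .
\]
Since $\lambda_t-\lambda_{t+1}\ge c\eta_t\lambda_t^2$ and $\mu_t\mu_{t+1}\ge\lambda_t^2$, the two negative terms sum to at most $-c\eta_t\lambda_t^2\|u_t\|^2$. Bounding $\mu_{t+1}$ by $\bar\mu_{t+1}+\hat\mu_{t+1}$ in the last term, we find
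\[
\E_t\Phi_{t+1}\le\Phi_t+Cq_t+\Bigl(C\,\frac{\bar\mu_{t+1}\eta_t}{M\lambda_t^2}-c\Bigr)\eta_t\lambda_t^2\|u_t\|^2 .
\]
The threshold appears in the estimate
\[
\frac{\bar\mu_{t+1}\eta_t}{M\lambda_t^2}\le\frac{C\Lambda^{3/2}}M\,t^{(5-7\theta)/2}.
\]
In case (I), $\Lambda\le Ct^{\theta-1}$, and the right side is at most $Ct^{1-2\theta}/M$. In case (II), it is at most $CK_3^{3/2}/M$, because $t^{(5-7\theta)/2}\le M^{3/2}$ by the width condition. For large $N$ the bracket is therefore negative. This proves the first claim.

For the second claim, we have
\[
\sum_{t=t_1}^T\eta_t^2\bar\mu_{t+1}\le C\Lambda\cdot J,\qquad J=\Lambda^{1/2}\sum_{t=t_1}^Tt^{(1-5\theta)/2}.
\]
In case (I), $J\le CT^{1-2\theta}$. If $\theta>3/5$, the series converges and $J\le C$. In case (II) with $\theta\le3/5$,
\[
J\le(2K_3/M)^{1/2}\,T^{(3-5\theta)/2}(1+\log T)\le1
\]
for large $N$, since $3-5\theta<(5-7\theta)/3$. Finally, $\hat\mu_{t+1}\le CT^\theta/(T+1-t)$, so
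\[
\sum_{t=t_1}^T\frac{\eta_t^2\hat\mu_{t+1}}{\lambda_t}\le CT^\theta\sum_{t=1}^T\frac{t^{1-3\theta}}{T+1-t}\le C\sum_{t\le T/2}t^{-2\theta}+CT^{1-2\theta}\log T\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{th:fail} and~\ref{th:stable} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
Subsection~\ref{ss:con} verified the assumptions, the bound on the initial risk, and $\Prob(\Omega)\ge1-1/M$. On $\Omega$, every neuron contributes positively to $g_{\Theta^{(T+1)}}(x_+)$ by Lemma~\ref{lem:fast}. Since $f$ is nondecreasing, Proposition~\ref{pr:climb} gives
\[
g_{\Theta^{(T+1)}}(x_+)\ge\frac{A}{2\sqrt M}f(6B)\gtrsim\frac{A\ell B}{\sqrt M}\asymp M .
\]
The excess risk is thus at least $p_+(g_{\Theta^{(T+1)}}(x_+)-y_+)^2\gtrsim M^2$, which exceeds $M$ for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}]
Let $M,T\ge N$. We have $\mu_{t_1}\le C\Lambda$. On the event of Proposition~\ref{pr:lazy}, the choice $v=u^*$ therefore gives $\Phi_{t_1}\le C(K_0^2+K_1^2)\Lambda$. Condition on this event, and stop the process $\Phi_t$ when it first exceeds $\varepsilon=K_2\Lambda$. By Proposition~\ref{pr:env} and Markov's inequality, it is stopped with probability at most $C(K_0^2+K_1^2)/K_2$. We choose $K_2$ so that this is at most $\delta/3$.

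Hence $\Phi_{T+1}\le\varepsilon$ with total probability at least $1-\delta$. Let $v$ attain the minimum in $\Phi_{T+1}$. Then \eqref{eq:local} holds at time $T+1$, and $\mu_{T+1}\ge4/\eta_{T+1}$. Applying Lemma~\ref{lem:der} along the segment from $v$ to $u_{T+1}$ gives
\[
\|g_{u_{T+1}}-g_v\|_\infty^2\le\frac{C\Lambda}{\lambda_{T+1}}\cdot\frac{\varepsilon\eta_{T+1}}2\le C\Lambda\varepsilon\le\varepsilon .
\]
Since $\|g_v-g_\rho\|_\rho^2\le2\varepsilon$, the excess risk is at most $6K_2\Lambda$. The stated bound follows from \eqref{eq:Lambda}.

If $T<N$, Lemma~\ref{lem:der} gives $|g_u|\le C(1+\|u\|)^2$ and $\|u_{t+1}\|\le C(1+\|u_t\|)^3$. The excess risk is then bounded by a constant independent of $M$, and it suffices to enlarge $\widetilde C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\theta\ge5/7$, apply Theorem~\ref{th:stable} with arbitrarily small $\delta$. For $\theta<5/7$, apply Theorem~\ref{th:fail} with $T=\lceil M^{400/(5-7\theta)}\rceil$ and let $M\to\infty$.
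\end{proof}

\subsection{Proof of Theorem~\ref{th:mean}}

Choose an odd $C^\infty$ function with $|\sigma(z)|\le1+|z|$ and the following properties.
\begin{itemize}
\item $\sigma=0$ on $[0,\frac12]$, and there are points $\xi_i\downarrow\frac12$ with $\sigma(\xi_i)=0<\sigma'(\xi_i)$.
\item $\sigma(z)=z-1$ on $[\frac78,\frac54]$, $\sigma(z)=z$ on $[\frac{11}8,\frac{13}8]$, and $\sigma(2z)=2\sigma(z)$ for $z\ge\frac78$.
\end{itemize}
The scaling relation makes $\sigma'$ and $\sigma''$ bounded, so Assumption~\ref{as:1} holds.

Since $\sigma$ is odd, changing the signs of both weights of a neuron preserves the network and commutes with \eqref{eq:sgd}. We may therefore assume that $M/2$ neurons start at $(1,1)$ and the other $M/2$ at $(-1,1)$. The neurons in each group remain equal, with weights $(a,b)$ and $(a',b')$ respectively, and
\[
g(x)=\tfrac12\sqrt M\bigl(a\sigma(bx)+a'\sigma(b'x)\bigr).
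\]
If $|b'|<1$ and $|x|\le\frac12$, the second group has zero output and zero gradient, and $|b'|<1$ still holds after the step. Put $U_t=\eta_t(a^{(t)})^2$ and $V_t=\eta_t(b^{(t)})^2$. In Steps 1--3 we construct one finite sequence of samples that leads to a state with
\begin{equation}\label{eq:unstable}
\min\{U_t,V_t\}>10^5,\qquad|b'|<1 .
\end{equation}
Constants may now depend on $M$, $\theta$ and $\eta$. Let $t_0$ be large and $\tau=t_0^{1-\theta}$. For $t<t_0$ we take $x_t=0$, so that nothing moves. All labels in the sequence are $y_t=1$.

\emph{Step 1: separating the groups.} Take $x_t=1$. As $t_0\to\infty$, the iteration is a convergent Euler scheme for the gradient flow of $\frac12(g(1)-1)^2$, because $\eta_t$ and $\lambda_t$ tend to zero. This flow starts with $\dot b=-\dot b'=M^{-1/2}$. After a short fixed flow time we have $a\ge\frac12$, $|b'|<1$ and $b\ge1+c$, with $c>0$ independent of $t_0$. All later inputs will lie in $(0,\frac12]$.

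Fix $\xi_i<(1+c)/2$ and take $x_t=\xi_i/b$. Then $g(x_t)=0$, the bound $a\ge\frac12$ is preserved, and $b$ changes by
\[
\eta_t\bigl(M^{-1/2}a\,\xi_i\sigma'(\xi_i)/b-\lambda_t(b-1)\bigr),
\]
which is $\gtrsim\eta_t$ as long as $b\le160$. So $b\ge160$ at some time $t_0+o(t_0)$.

\emph{Step 2: enlarging the weights.} Until time $4t_0$, choose $k$ with $b/5<2^k\le2b/5$ and take
\[
x_t=\frac1b\Bigl(2^k+\frac1{a\sqrt M}\Bigr).
\]
If $a\ge\frac12$ and $b\ge40$, then $bx_t\in2^k[1,\frac54]$. Hence $\frac15\le x_t\le\frac12$, $g(x_t)=\frac12$ and $\sigma'(bx_t)=1$. Both gradient moves are positive, and
\[
a^{(t+1)}\ge\frac t{t+1}a^{(t)}+\frac{\eta_t}{2Ma^{(t)}},\qquad
b^{(t+1)}\ge\frac t{t+1}b^{(t)}+\frac{\eta_ta^{(t)}}{10\sqrt M}.
\]
The decay moves pull $a$ toward $1$ and shrink $b$ by a total factor of at most $4$. So $a\ge\frac12$ and $b\ge40$ are preserved. The first inequality gives $((t+1)a^{(t+1)})^2\ge(ta^{(t)})^2+t^2\eta_t/M$, and thus $a\gtrsim\tau^{1/2}$ for $2t_0\le t\le4t_0$. The second then gives $b\gtrsim\tau^{3/2}$ at time $4t_0$. Therefore $V_{4t_0}\gtrsim t_0^{3-4\theta}$, a positive power of $t_0$.

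\emph{Step 3: reaching \eqref{eq:unstable}.} Call $x\in(0,\frac12]$ \emph{linear} if $|b|x\in\bigcup_{k\ge0}2^k[\frac{11}8,\frac{13}8]$. If $1/|b|\le s\le\frac14$, the linear inputs in $[s,2s]$ have measure at least $s\log\frac{13}{11}\ge s/6$. For a linear input, $g(x)=\frac12\sqrt Mabx$. If also $|g(x)|\ge2$, then $\vartheta=1-y/g(x)$ lies in $[\frac12,\frac32]$, and the update is
\begin{equation}\label{eq:lin}
a\mapsto a\bigl(1-\tfrac12\vartheta x^2V_t\bigr)-\frac{a-1}{t+1},\qquad
b\mapsto b\bigl(1-\tfrac12\vartheta x^2U_t\bigr)-\frac{b-1}{t+1}.
\end{equation}
While $U_t\le10^5$, take a linear input in $[\frac12 10^{-3},10^{-3}]$. Such a step multiplies $|b|$ by at least $\frac12$ and $|a|$ by a factor $\gtrsim V_t$. So \eqref{eq:unstable} holds after a number of steps that is bounded independently of $t_0$.

\emph{Step 4: divergence.} Fix $t_0$ so large that Steps 1--3 apply and $\eta_{t_0}\le1$, and let $t_2$ be the time at which \eqref{eq:unstable} is reached. This condition is open, and the iterates are continuous in the inputs. So for random samples it holds at time $t_2$ with some probability $p_0>0$.

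In any state satisfying \eqref{eq:unstable}, the next input is a linear input in $[\frac14,\frac12]$ with probability at least $1/48$. For either label, \eqref{eq:lin} then multiplies $|a|$ by at least $V_t/64-2\ge V_t/100$, and $|b|$ by at least $U_t/100$. Since $\eta_{t+1}\ge\eta_t/2$, both $U_{t+1}$ and $V_{t+1}$ are at least $U_tV_t$. Moreover, integrating over these linear inputs shows that $\|g\|_\rho^2\gtrsim a^2b^2\ge U_tV_t$ in such a state. With $k=T+1-t_2$, we conclude that
\[
\E\bigl[\|g_{\Theta^{(T+1)}}\|_\rho^2\,\big|\,\Theta^{(0)}\bigr]\gtrsim p_0\,48^{-k}\,(10^5)^{2^k}.
\]
This exceeds $\exp(c\,2^T)$ for some $c>0$ and all large $T$.\hfill$\square$

\section{Appendix}\label{sec:app}

Both lemmas use Assumptions~\ref{as:1}--\ref{as:3} and the notation $u=\Theta-\Theta^{(0)}$.

\begin{lemma}\label{lem:der}
There is $C=C(C_\sigma)$ such that, for all $u$, $v$ and $x\in\X$,
\[
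\|\nabla g_u(x)\|^2\le C\Bigl(1+\frac{\|u\|^2}M\Bigr),\qquad
\bigl|g_v(x)-g_u(x)-\langle\nabla g_u(x),v-u\rangle\bigr|\le C\,\frac{1+\|u\|}{\sqrt M}\,\|v-u\|^2 .
\]
\end{lemma}

\begin{proof}
We have $\|\nabla g_u(x)\|^2\le CM^{-1}\sum_j(1+a_j^2+\|b_j\|^2+c_j^2)$ and $\|\Theta^{(0)}\|^2=2M$, which gives the first bound. For the second, let $(a,z)$ and $(a',z')$ be the outer weight and the preactivation of one neuron under $u$ and $v$. Its contribution to the remainder is $M^{-1/2}$ times
\[
(a'-a)\bigl(\sigma(z')-\sigma(z)\bigr)+a\bigl(\sigma(z')-\sigma(z)-\sigma'(z)(z'-z)\bigr).
\]
Use $|a|\le1+\|u\|$ and the bounds on $\sigma'$ and $\sigma''$, and sum over the neurons.
\end{proof}

The next lemma is the usual sampling argument for random features~\cite{RR}.

\begin{lemma}\label{lem:comp}
There is $K_0=K_0(C_\sigma,r,Q,\delta)$ such that, with probability at least $1-\delta/3$ over the initialization, some $u^*$ satisfies \eqref{eq:comp}.
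\end{lemma}

\begin{proof}
Let $\Psi_b(x)=\bigl(\sigma(b^\top x),\,\sigma'(b^\top x)(x,\gamma)\bigr)\in\mathbb R\times\mathbb R^{d+1}$. Then $\|\Psi_b(x)\|^2\le\kappa^2:=4+2C_\sigma^2$ and $k_\infty(x,x')=\E_b\langle\Psi_b(x),\Psi_b(x')\rangle$. Assumption~\ref{as:3} gives $\|g_\rho\|_{\mathcal H_\infty}\le\kappa^{2r-1}Q$.

If a kernel is given by a feature map into a Hilbert space, then every element of its reproducing kernel Hilbert space is the inner product of that map with a vector of the same norm~\cite[Theorem~4.21]{SC}. Thus $g_\rho(x)=\E_b\langle\Psi_b(x),\omega(b)\rangle$ for some $\omega=(\omega_1,\omega_2)$ with $\E_b\|\omega(b)\|^2=\|g_\rho\|^2_{\mathcal H_\infty}$.

Let the component of $u^*$ for neuron $j$ be $M^{-1/2}\bigl(\omega_1(b_j^{(0)}),\,a_j^{(0)}\omega_2(b_j^{(0)})\bigr)$. Then $\E\|u^*\|^2=\|g_\rho\|^2_{\mathcal H_\infty}$. The linearization
\[
\langle\nabla g_0(x),u^*\rangle=\frac2M\sum_{j\le M/2}\bigl\langle\Psi_{b_j^{(0)}}(x),\omega(b_j^{(0)})\bigr\rangle
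\]
is an average of independent terms with mean $g_\rho(x)$. Its expected squared distance from $g_\rho$ in $\mathcal L^2_{\rho_\X}$ is at most $2\kappa^2\|g_\rho\|^2_{\mathcal H_\infty}/M$. By Lemma~\ref{lem:der}, it differs from $g_{u^*}$ by at most $C\|u^*\|^2/\sqrt M$. Two applications of Markov's inequality finish the proof.
\end{proof}

\end{document}
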